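# Asynchronous bipartite tracking of general linear agents by static feedback: exact solvability conditions and network reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear agents $(A,B)$ on a fixed, structurally balanced signed digraph in which the leader reaches every follower. Each follower applies a static relative-state feedback at its own update instants, at least once in every $h$ steps, and applies no input otherwise. We ask when, for each $h$, there are gains that achieve bipartite tracking under all such schedules.

The first part allows follower-dependent gains. They exist on every such digraph if $\rho(A)\le1$ and all pairs $(A^l,B)$ are stabilizable. If the followers' digraph contains a directed cycle, these two conditions are also necessary.

The second part requires one common gain. A digraph admits a common gain for all these pairs and all $h$ if and only if it is reversible, meaning that every cycle of followers has the same product of absolute weights in both directions. For single-input agents with $\rho(A)\le1$ the answer is complete. In particular, on each non-reversible digraph, one non-real eigenvalue of modulus one makes every common gain fail once $h$ is large. For multi-input agents on non-reversible digraphs we give only a sufficient rank condition.

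## 1. Introduction

Signed networks describe multi-agent systems (MASs) in which some agents cooperate and others compete. Under structural balance the agents form two camps, and agreement is replaced by convergence to opposite values [1]. When a leader is present, the corresponding goal is bipartite tracking: one camp follows the leader's state and the other follows its negative.

Shi, Zheng, Shao and Cheng [2] studied this goal for followers that act at their own irregular instants. Using products of sub-stochastic and super-stochastic matrices, they treated first-order agents, second-order agents, and general linear agents whose input matrix $B$ has full row rank. Their Remark 6.3 observes that the last class does not contain the double integrator. The rank assumption requires an independent actuator for every state, and it also appears in related work such as [3]. This leaves a basic question: which linear agents can the asynchronous protocol handle, and on which networks?

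Results for switching networks give part of the picture. On undirected networks, static gains were obtained for marginally stable agents by Su and Huang [4], and for mildly unstable agents under a dwell-time assumption by Chen, Liu and Huang [5]. On directed networks there are results for chains of integrators [6], and results under additional algebraic or slow-switching conditions [7]. Scardovi and Sepulchre [8] used dynamic controllers that exchange their internal states.

Time variation is known to cause difficulties. Neutrally stable agents can be synchronized on every fixed connected digraph [9], but [8] reports a simulation in which one static gain fails for oscillators on a switching digraph. Tuna [10] showed that time-varying coupling can produce unbounded solutions. Such examples do not exclude a better gain, and they do not identify the networks on which failure occurs.

This paper proves the following results for fixed, structurally balanced digraphs in which the leader reaches every follower.

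I) With follower-dependent gains, tracking is achievable for every bound $h$ on the update gaps if $\rho(A)\le1$ and $(A^l,B)$ is stabilizable for all $l\ge1$. These conditions are necessary when the followers' digraph has a directed cycle (Theorem 3.5). When $\rho(A)\le1$, we also give the exact condition for each fixed $h$ (Theorem 3.3).

II) With a common gain, as in [2], a digraph serves all the agents of I) for all $h$ if and only if it is reversible (Theorem 5.6). Thus a symmetry condition on the network is needed, graph by graph, to handle this whole class.

III) For single-input agents with $\rho(A)\le1$, we decide the existence of a common gain for all $h$ on each digraph (Theorem 5.5). For any number of inputs and $\rho(A)\le1$, one rank condition suffices on all digraphs. It covers both chains of integrators and full-row-rank inputs (Theorem 4.1).

The main difficulty is the necessity in II) and III). The gain may depend on $h$, and it may act on different modes at widely different rates. We show that, if gains existed for all $h$ for a single-input agent with an undamped oscillation, the schedules could imitate the reflection of any follower through the weighted mean of its neighbors. Products of these reflections avoid exponential growth only on reversible digraphs.

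Several tools are borrowed. Ordering diagonal gains by magnitude goes back to Fisher and Fuller [11]. Rescaling Jordan chains and averaging in rotating coordinates were used by Chitour and Sigalotti [12] to stabilize one continuous-time, single-input plant under persistent excitation. Controllability under data losses was studied in [13]. The link between reflections, cyclic products and symmetrizability comes from Vinberg's theory of reflection groups [14].

Section 2 contains the preliminaries. Section 3 treats follower-dependent gains, Sections 4 and 5 treat a common gain, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Matrix notations

We write $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, $\mathbf 1$ for the all-ones vector, and $\mathbf i=\sqrt{-1}$. The matrix $E_i$ has a one in position $(i,i)$ and zeros elsewhere. For the system matrix $A$, let $\Lambda$ be the set of its distinct eigenvalues of modulus one, and put
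$$q(z)=\prod_{\lambda\in\Lambda}(z-\lambda).$$
A family of matrix sequences is *uniformly exponentially stable* (UES) if there are $M$ and $\gamma<1$ such that every product of $t$ consecutive factors has norm at most $M\gamma^t$.

### 2.2. Some results about matrix products

The following two estimates are standard in form. We include proofs because their uniformity matters.

**Lemma 2.1.** *Fix $M,C,\alpha>0$ and $\gamma\in(0,1)$, and let $\varepsilon>0$ be sufficiently small in terms of these constants. Suppose that*
$$s(k+1)=X(k)s(k)+f(k),\qquad z(k+1)=Y(k)z(k)+g(k),$$
*where $\|f\|\le C\varepsilon(\|s\|+\|z\|)$ and $\|g\|\le C\varepsilon\|s\|$. Suppose that products of $t$ consecutive matrices $X(k)$, respectively $Y(k)$, have norms at most $M\gamma^t$, respectively $M(1-\alpha\varepsilon)^t$. Then $(s,z)$ decays exponentially, with constants depending only on $M,C,\alpha,\gamma,\varepsilon$.*

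*Proof.* Put $\|s\|_k=\sup_{t\ge0}\gamma^{-t}\|X(k+t-1)\cdots X(k)s\|$. Then $\|s\|\le\|s\|_k\le M\|s\|$ and $\|X(k)s\|_{k+1}\le\gamma\|s\|_k$. Define $\|z\|_k$ likewise. One step of the vector $(\|s(k)\|_k,\|z(k)\|_k)^T$ is bounded entrywise by multiplication with
$$F=\begin{pmatrix}\gamma+MC\varepsilon&MC\varepsilon\\ MC\varepsilon&1-\alpha\varepsilon\end{pmatrix}.$$
For $v=(1,2MC/\alpha)^T$ and small $\varepsilon$, we have $F\ge0$ and $Fv<v$. Hence $\rho(F)<1$. ∎

**Lemma 2.2.** *Let $G(k)$ be symmetric with $0\preceq G(k)\preceq CI$. Suppose that every sum of $L$ consecutive terms is $\succeq\alpha I$, where $\alpha>0$. For $\varepsilon>0$ sufficiently small in terms of $C,L,\alpha$, every product of $t$ consecutive matrices $I-\varepsilon G(k)$ has Euclidean norm at most $2(1-\alpha\varepsilon/(2L))^t$.*

*Proof.* Each factor has norm at most one. A product of $L$ factors equals $I-\varepsilon\sum G(k)+O(\varepsilon^2)$, so its norm is at most $1-\alpha\varepsilon/2\le(1-\alpha\varepsilon/(2L))^L$. The constant 2 accounts for an incomplete block. ∎

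### 2.3. Signed digraph

There is one leader $v_0$, and there are $n$ followers $v_1,\dots,v_n$. The weight $a_{ij}$ is nonzero when $v_i$ receives information from $v_j$, and $a_{ii}=0$. The first two conditions below are assumed throughout.

**C1.** There are signs $\varsigma_i\in\{\pm1\}$, with $\varsigma_0=1$, such that $\varsigma_i\varsigma_ja_{ij}\ge0$ for all $i,j$.

**C2.** Every follower can be reached from the leader by a directed path.

The digraph is called *reversible* if it also satisfies the following condition.

**C3.** For all distinct $i_1,\dots,i_l\in\{1,\dots,n\}$,
$$|a_{i_1i_2}a_{i_2i_3}\cdots a_{i_li_1}|=|a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_l}|.$$

Undirected and acyclic follower networks are reversible. By Kolmogorov's criterion [15, §1.5], C3 implies that on each strongly connected component there are numbers $\pi_i>0$ with $\pi_i|a_{ij}|=\pi_j|a_{ji}|$.

Let $H\in\mathbb R^{n\times n}$ have diagonal entries $d_i=\sum_{j=0}^n|a_{ij}|$ and off-diagonal entries $-|a_{ij}|$. By C2, $H$ is a nonsingular M-matrix. Its principal minors are therefore positive, and $H^{-1}\ge0$ [16, Ch. 6]. Put
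$$H_i=E_iH,\qquad P_i=H_i/d_i,\qquad R_i=I-2P_i .$$
Each $P_i$ is idempotent of rank one, so $R_i^2=I$. The matrix $R_i$ reflects the $i$th coordinate through the weighted mean of its neighbors, with the leader placed at zero.

**Theorem 2.3.** *If every finite product of $R_1,\dots,R_n$ has spectral radius at most one, then C3 holds.*

*Proof.* The inverse of $\Phi=R_{i_1}\cdots R_{i_l}$ is the reversed product. Hence all eigenvalues of $\Phi$ have modulus one. Since $\Phi$ is real, $\operatorname{tr}\Phi^{-1}=\overline{\operatorname{tr}\Phi}=\operatorname{tr}\Phi$. Thus reversing any product of the $R_i$ preserves its trace. Expanding $H_i=d_i(I-R_i)/2$ gives the same property for products of the $H_i$. Finally,
$$\operatorname{tr}(H_{i_1}\cdots H_{i_l})=[H]_{i_1i_2}[H]_{i_2i_3}\cdots[H]_{i_li_1},$$
and C3 follows. ∎

### 2.4. Asynchronous setting

With $A\in\mathbb R^{p\times p}$ and $B\in\mathbb R^{p\times m}$, the agents obey
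$$x_0(k+1)=Ax_0(k),\qquad x_i(k+1)=Ax_i(k)+Bu_i(k),$$
$$u_i(k)=\delta_i(k)K_i\sum_{j=0}^n|a_{ij}|\big[\operatorname{sgn}(a_{ij})x_j(k)-x_i(k)\big].\tag{2.1}$$
Here $\delta_i(k)\in\{0,1\}$ records whether follower $i$ updates at time $k$. A binary sequence is *$h$-admissible* if any $h$ consecutive terms include a one. A schedule $\Delta(k)=\operatorname{diag}(\delta_i(k))$ is $h$-admissible if each $\delta_i$ is. The case $K_1=\dots=K_n=K$ is the protocol of [2, §6]. Unlike [2], we do not require all followers to update at time zero.

**Definition 2.4.** The gains *achieve bipartite tracking with gap $h$* if $e_i(k)=\varsigma_ix_i(k)-x_0(k)\to0$ for all $i$, all initial states and all $h$-admissible schedules. The gains may depend on $A$, $B$, the digraph and $h$.

By C1, the stacked error satisfies
$$e(k+1)=\Big[I\otimes A-\sum_{i=1}^n\delta_i(k)H_i\otimes BK_i\Big]e(k).\tag{2.2}$$
If tracking is achieved, the transition matrix $\Phi$ over one period of any periodic admissible schedule has $\rho(\Phi)<1$. In particular,
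$$|\operatorname{tr}\Phi|\le np.\tag{2.3}$$

We use three conditions on the agents.

**A1.** $\rho(A)\le1$.

**A2.** $(A^l,B)$ is stabilizable for every integer $l\ge1$.

**A3.** $\operatorname{rank}[\,q(A)\ \ B\,]=p$.

*Remark 2.5.* If gains exist for every $h$, then A2 holds. Indeed, let all followers update only when $k\equiv l-1\pmod l$. Then $e_i(lj+l)-A^le_i(lj)$ lies in the range of $B$, so an unstabilizable mode of $(A^l,B)$ cannot decay.

# Part I

## 3. Bipartite tracking of asynchronous general linear MASs with follower-dependent gains

Assume A1 until Theorem 3.3 has been proved. If $\Lambda$ is empty, zero gains suffice, so suppose it is not. Let the rows of $U\in\mathbb R^{r\times p}$ form a basis of the left kernel of $q(A)$. Then $UA=SU$ for a matrix $S$ with $q(S)=0$. Thus $S$ is diagonalizable with eigenvalues of modulus one, and we choose the basis so that $S$ is orthogonal. Put $B_0=UB$.

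For $\Psi=\operatorname{diag}(\psi_i)$ and $K_0\in\mathbb R^{m\times r}$, consider the reduced system
$$s(k+1)=\big[I\otimes S-\Delta(k)\Psi H\otimes B_0K_0\big]s(k).\tag{3.1}$$
The first lemma shows that it is enough to stabilize this system.

**Lemma 3.1.** *If (3.1) is UES over the $h$-admissible schedules, then there is a real matrix $K$ such that (2.2) with $K_i=\psi_iK$ is UES over these schedules.*

*Proof.* Let $K$ vanish on the stable spectral subspace of $A$. The stable part of the error is then a stable linear system driven by the remaining part. We may therefore assume that all eigenvalues of $A$ have modulus one.

Write $A=\hat S(I+N)$, where $\hat S$ is diagonalizable, $N$ is nilpotent, and the two commute. Choose a basis, closed under conjugation, consisting of chains $w_0,\dots,w_{l-1}$ with $w_j=N^jw_0$, $Nw_{l-1}=0$ and $\hat Sw_j=\lambda w_j$. Define real linear maps by setting, on each chain,
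$$D_\varepsilon w_j=\varepsilon^jw_j,\qquad \Pi w_j=\binom{l-1}{j}w_0 .$$
Then $\Pi$ commutes with $\hat S$ and projects onto the span $V_0$ of the first vectors of the chains. The other basis vectors span $\operatorname{range}N=\operatorname{range}q(A)=\ker U$. Use $U$ to identify $V_0$ with $\mathbb R^r$. With this identification,
$$D_\varepsilon AD_\varepsilon^{-1}=\hat S(I+\varepsilon N),\qquad D_\varepsilon B=B_0+O(\varepsilon),\qquad \hat S|_{V_0}=S.$$

Take $K=K_0\Pi D_\varepsilon$, and put $s_i=\Pi D_\varepsilon e_i$ and $z_i=(I-\Pi)D_\varepsilon e_i$. Then $s$ satisfies (3.1) up to an error $O(\varepsilon)(\|s\|+\|z\|)$. Since $(I-\Pi)B_0=0$,
$$z_i(k+1)=\hat S(I+\varepsilon Z)z_i(k)+O(\varepsilon)\|s(k)\|,\qquad Z=(I-\Pi)N|_{\ker\Pi}.$$

On a chain of length $l$, use the coefficients of $w_1,\dots,w_{l-1}$ as coordinates on $\ker\Pi$. In these coordinates $Z$ is the companion matrix of $(t+1)^{l-1}$. Hence $Z+I$ is nilpotent, and $\|Z+I\|\le1/2$ in a suitable norm. In that norm, $\|I+\varepsilon Z\|\le1-\varepsilon/2$. The matrix $\hat S$ has bounded powers and commutes with $Z$. Lemma 2.1 now applies for small $\varepsilon$. ∎

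Define
$$G(k)=S^{-k-1}B_0\,(S^{-k-1}B_0)^T .$$
Let **P($h$)** be the following condition: there are no $h$-admissible sequence $\delta$ and nonzero $w\in\mathbb R^r$ such that $\delta(k)\,w^TS^{-k-1}B_0=0$ for all $k\ge0$. It holds vacuously if $\Lambda$ is empty.

**Lemma 3.2.** *Condition A2 implies P($h$) for every $h$. If P($h$) holds, there are $L$ and $\alpha>0$ such that*
$$\sum_{k=k_0}^{k_0+L-1}\delta(k)G(k)\succeq\alpha I\tag{3.2}$$
*for all $k_0$ and all $h$-admissible $\delta$.*

*Proof.* Under A2, each pair $(S^l,B_0)$ is controllable. Otherwise a left eigenvector of $S^l$ would annihilate $B_0$, and multiplying it by $U$ would contradict the stabilizability of $(A^l,B)$.

By van der Waerden's theorem [17], a set of integers with bounded gaps contains arbitrarily long arithmetic progressions. So the support of $\delta$ contains $k_1,k_1+l,\dots,k_1+(r-1)l$ for some $k_1$ and $l\ge1$. If $w^TS^{-k-1}B_0=0$ at these instants, controllability of $(S^{-l},B_0)$ gives $w=0$. This proves P($h$).

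Now assume P($h$). Suppose that for every $L$ some admissible sum (3.2) with $k_0=0$ is singular. Choose a unit null vector for each $L$. Along a subsequence, these vectors converge and the binary sequences converge termwise. The limits violate P($h$).

Hence all the sums are positive definite for some $L$. There are finitely many of them, which gives $\alpha$. Other values of $k_0$ follow from $G(k+k_0)=S^{-k_0}G(k)S^{k_0}$. ∎

**Theorem 3.3.** *Assume A1 and fix $h$. Gains that achieve bipartite tracking with gap $h$ exist if and only if P($h$) holds. They can then be chosen as $K_i=\psi_iK$, with $\psi_i>0$, so that (2.2) is UES.*

*Proof.* *Sufficiency.* Take $K_0=B_0^TS$ and put $z_i(k)=S^{-k}s_i(k)$. System (3.1) becomes
$$z(k+1)=\big[I-\Delta(k)\Psi H\otimes G(k)\big]z(k).\tag{3.3}$$
Let $H^{(j)}$ be the leading $j\times j$ block of $H$. We choose $\psi_1,\dots,\psi_j$ inductively so that (3.3), with $H^{(j)}$ in place of $H$, is UES. For $j=1$, this follows from (3.2) and Lemma 2.2.

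For the induction step, let $X(k)$ be the system matrix already constructed, and write
$$H^{(j+1)}=\begin{pmatrix}H^{(j)}&f\\g^T&d\end{pmatrix},\qquad \mu=d-g^T(H^{(j)})^{-1}f=\frac{\det H^{(j+1)}}{\det H^{(j)}}>0 .$$
Put $\psi_{j+1}=\varepsilon$ and $\hat z=(z_1^T,\dots,z_j^T)^T+(H^{(j)})^{-1}f\otimes z_{j+1}$. Then
$$\begin{aligned}z_{j+1}(k+1)&=\big[I-\varepsilon\mu\,\delta_{j+1}(k)G(k)\big]z_{j+1}(k)-\varepsilon\,\delta_{j+1}(k)\big(g^T\otimes G(k)\big)\hat z(k),\\ \hat z(k+1)&=X(k)\hat z(k)+(H^{(j)})^{-1}f\otimes\big[z_{j+1}(k+1)-z_{j+1}(k)\big].\end{aligned}$$
Lemmas 2.2 and 2.1 give UES for small $\varepsilon$. After the step that reaches $H^{(n)}=H$, apply Lemma 3.1.

*Necessity.* Suppose $(\delta,w)$ violates P($h$), and let every follower use $\delta$. Then $w^TS^{-k}Ue_1(k)$ is constant, and it is nonzero for a suitable initial state. Hence $e_1(k)\not\to0$. ∎

For a fixed $h$, the result of [2, §6] permits $\rho(A)$ to exceed one slightly. The next lemma shows that, in the presence of a cycle, no such matrix can be handled for all $h$.

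**Lemma 3.4.** *Suppose that the followers' digraph contains a directed cycle. If tracking gains $K_1,\dots,K_n$ exist for every $h$, then A1 holds.*

*Proof.* Suppose $A$ has an eigenvalue of modulus greater than one, with generalized eigenspace $\mathcal X$ of dimension $\nu$. Let $A^\#$ be the inverse of $A$ on $\mathcal X$ and zero on the other generalized eigenspaces. Choose tracking gains for each $h$, and put
$$X_i=(I\otimes A^\#)(I\otimes A-H_i\otimes BK_i)\big|_{\mathbb C^n\otimes\mathcal X}=(I-P_i)\otimes I+P_i\otimes T_i,$$
where $T_i=I-d_iA^\#BK_i|_{\mathcal X}$.

We claim that, for each fixed word $i_1,\dots,i_l$ containing every index,
$$\operatorname{tr}(X_{i_1}\cdots X_{i_l})\to0\qquad(h\to\infty).\tag{3.4}$$
The powers of $A^\#$ are polynomials in $A$ and tend to zero. Hence
$$A^\#=A^L(A^\#)^{L+1}=\sum_{j<p}\beta_{L,j}A^{L+j},\qquad \beta_L:=\sum_j|\beta_{L,j}|\to0\quad(L\to\infty).$$
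The trace in (3.4) can be computed on the whole space, because $A^\#$ maps into $\mathcal X$. Substituting the last formula expresses it through periodic schedules of period at most $l(L+p)$ in which every follower updates. For large $h$, (2.3) bounds its modulus by $np\beta_L^l$. This proves (3.4).

Let $f_1,\dots,f_n$ be polynomials, possibly depending on $h$, with bounded degrees and coefficients, and with $f_i(0)=0$ and $f_i(1)=1$. Put $Y=f_n(X_n)\cdots f_1(X_1)$. By (3.4), $\operatorname{tr}Y^j\to0$ for each $j\ge1$. Newton's identities give $\rho(Y)\to0$. Also,
$$f_i(X_i)=I-P_i\otimes(I-f_i(T_i)).$$
After passing to a subsequence, one of two cases occurs.

*Case I: some $T_i$ has an eigenvalue $\mu$ tending to one.* Take $f_i(t)=1-(1-t)(1-t/\mu)$, and $f_j(t)=t$ for $j\ne i$. Each $I-f_j(X_j)$ has rank at most $\nu$, with strict inequality for $j=i$. The factors of $Y$ therefore share a nonzero fixed vector. Thus $\rho(Y)\ge1$, a contradiction.

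*Case II: the eigenvalues of all $T_i$ stay away from one.* Take $f_i(t)=t\prod_\mu\frac{t-\mu}{1-\mu}$, where $\mu$ runs over the eigenvalues of $T_i$ with multiplicity. The coefficients are bounded, even if some $\mu$ are not, and $f_i(T_i)=0$. Hence $Y=(I-P_n)\cdots(I-P_1)\otimes I$ is independent of $h$. Each $I-P_i$ preserves the set of nonnegative vectors that are positive on the given cycle. So $Y$ is not nilpotent, again a contradiction. ∎

**Theorem 3.5.** *Under A1 and A2, for every $h$ there are gains $K_i=\psi_iK$ that achieve bipartite tracking with gap $h$, with uniform exponential convergence. If the followers' digraph contains a directed cycle, then tracking gains $K_1,\dots,K_n$ exist for every $h$ if and only if A1 and A2 hold.*

*Proof.* *Sufficiency.* Combine Lemma 3.2 and Theorem 3.3.

*Necessity.* Combine Remark 2.5 and Lemma 3.4. ∎

# Part II

The gains in Part I make different followers act at different rates. We now require $K_1=\dots=K_n=K$.

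## 4. Bipartite tracking of asynchronous general linear MASs with a common gain

**Theorem 4.1.** *Assume A1, together with either*

1. *A3; or*
2. *A2 and C3.*

*Then for every $h$ there is a common gain that achieves bipartite tracking with gap $h$, with uniform exponential convergence.*

*Proof.* We may assume that $\Lambda$ is nonempty. By Lemma 3.1, it suffices to make (3.1) UES with $\Psi=\psi I$.

*The proof under 1.* Condition A3 says that $B_0$ has full row rank. Following [2, §6], take $K_0=B_0^T(B_0B_0^T)^{-1}S$, and let $\psi=1/(2\max_id_i)$. The matrix of (3.1) is $M(k)\otimes S$, where $M(k)=I-\psi\Delta(k)H$ is sub-stochastic with diagonal entries at least $1/2$.

Put $v=H^{-1}\mathbf 1>0$ and $v(t)=M(k+t-1)\cdots M(k)v$. Then
$$v-v(t+1)=\psi\Delta(k+t)\mathbf 1+M(k+t)\,(v-v(t)).$$
It follows that $v-v(h)\ge\psi2^{-h}\mathbf 1$. Every product of $h$ consecutive factors therefore contracts the maximum norm weighted by $v$, by a uniform amount. Since $S$ is orthogonal, (3.1) is UES.

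*The proof under 2.* Use (3.3) with $\Psi=\psi I$. Ordering the strongly connected components makes this system block triangular. A cascade of UES systems with bounded couplings is UES, so it suffices to treat one diagonal block, again denoted by $H$.

By C3 there is a positive diagonal matrix $D$ such that $Q=DH$ is symmetric. Its principal minors are positive, so $Q\succ0$. In the variable $(Q^{1/2}\otimes I)z$, the system matrix is
$$I-\psi\,\big(Q^{1/2}D^{-1}\Delta(k)Q^{1/2}\big)\otimes G(k).$$
The matrices multiplied by $\psi$ are bounded and positive semidefinite. By (3.2), any $L$ consecutive ones sum to at least $\alpha\,(Q^{1/2}D^{-1}Q^{1/2})\otimes I\succ0$. Lemma 2.2 gives UES for small $\psi$. ∎

*Example 4.2.* Condition A3 holds whenever $B$ has full row rank. It also holds for every controllable chain of integrators, since then $q(A)=A-I$. Under A1, the two classes treated separately in [2] thus satisfy one condition. In particular, double integrators admit a common gain for every step size and every $h$.

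## 5. Bipartite tracking of asynchronous single-input MASs with a common gain

In Sections 5.1–5.3 we assume that $B=b$ is a single column, that A1 holds, and that $\Lambda$ contains a non-real number. We also assume that, for every $h$, a common gain $K_h$ achieves tracking with gap $2h$. Our aim is to prove C3. Limits are taken as $h\to\infty$ along a subsequence, unless stated otherwise.

### 5.1. Normalization of the gains

By Remark 2.5, A2 holds. Consequently,
$$\lambda/\mu\ \text{ is not a root of unity for distinct }\lambda,\mu\in\Lambda.\tag{5.1}$$
Otherwise some $A^l$ would have a left eigenspace of dimension at least two for an eigenvalue of modulus one, and a nonzero vector in it would annihilate $b$. Taking $\mu=\bar\lambda$ shows that no non-real $\lambda\in\Lambda$ is a root of unity.

The controllable subspace is invariant under $A$ and $bK_h$, and it contains the generalized eigenspaces of $\Lambda$. Restricting to it, we may assume that $(A,b)$ is controllable.

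Let $b_\lambda$ be the component of $b$ in the generalized eigenspace of $\lambda\in\Lambda$. The nonzero vectors $(A/\lambda-I)^jb_\lambda/\lambda$, $j\ge0$, form a basis of that space. In these coordinates one agent reads
$$x_\lambda^+=\lambda\big[(I+N)x_\lambda+u\,\iota\big],\qquad x_s^+=A_sx_s+u\,b_s .$$
Here $N$ is the lower shift, $\iota=(1,0,\dots,0)^T$, and $\rho(A_s)<1$. Write
$$K_hx=\sum_{\lambda\in\Lambda}\sum_{l\ge1}\kappa_{\lambda,l}\,x_{\lambda,l}+K_sx_s,\qquad \kappa_{\bar\lambda,l}=\overline{\kappa_{\lambda,l}} .$$

Call $\Delta(k)=I$ a *full update* and $\Delta(k)=0$ an *idle instant*. Apply (2.3) to one full update followed by $j<2h$ idle instants. This gives
$$|n\operatorname{tr}A^{j+1}-(\operatorname{tr}H)K_hA^jb|\le np,\qquad\text{hence}\qquad |K_hA^jb|\le 2np/\operatorname{tr}H .$$
By controllability the gains are bounded, so we may assume $K_h\to K_\infty$. The sequence
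$$K_\infty A^jb=\sum_\lambda\lambda^{j+1}\sum_l\kappa^\infty_{\lambda,l}\binom{j}{l-1}+K_s^\infty A_s^jb_s$$
is bounded in $j$. A nontrivial linear combination of the sequences $\lambda^j$, $\lambda\in\Lambda$, cannot tend to zero. Looking at the highest power of $j$, we conclude that $\kappa_{\lambda,l}\to0$ for all $l\ge2$.

We can therefore choose $\theta=\theta_h>0$ such that
$$\theta\to0,\qquad h\theta\to\infty,\qquad |\kappa_{\lambda,l}|\le\theta^l\quad(l\ge2).$$
Define the rate of each mode, and the largest rate, by
$$\sigma_\lambda=\max_l|\theta\kappa_{\lambda,l}|^{1/l},\qquad\sigma=\max_\lambda\sigma_\lambda=O(\theta).$$
Each $\sigma_\lambda$ is positive, since a mode on which $K_h$ vanishes cannot decay.

From now on we use the scaled coordinates $\xi_{\lambda,l}=\sigma_\lambda^lx_{\lambda,l}/\theta$, together with $x_s$. The gain on $\xi_\lambda$ is the row vector $\tilde c_\lambda=(\theta\kappa_{\lambda,l}/\sigma_\lambda^l)_l$, whose largest entry has modulus one. Along a further subsequence,
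$$\tilde c_\lambda\to c_\lambda\ne0,\qquad\sigma_\lambda/\sigma\to\tau_\lambda\in[0,1],\qquad\sigma/\theta\to a\in[0,\infty).$$
Call $\lambda$ *fast* if $\tau_\lambda>0$, and *slow* otherwise. At least one eigenvalue is fast.

Stack the errors of the followers, and put $z_\lambda(k)=\lambda^{-k}\xi_\lambda(k)$. Then (2.2) becomes
$$\begin{aligned}z_\lambda(k+1)-z_\lambda(k)&=\sigma_\lambda\big[(I\otimes N)z_\lambda(k)+\theta^{-1}\lambda^{-k}u(k)\otimes\iota\big],\\ x_s(k+1)&=(I\otimes A_s)x_s(k)+u(k)\otimes b_s,\\ u(k)&=-\Delta(k)Hy(k),\\ y(k)&=\sum_\mu\mu^k(I\otimes\tilde c_\mu)z_\mu(k)+(I\otimes K_s)x_s(k).\end{aligned}\tag{5.2}$$

### 5.2. The limit system

Consider the finite schedules that begin with a full update and contain no $2h$ consecutive instants without one. Their transition matrices, in the coordinates $(\xi,x_s)$, form a semigroup and satisfy (2.3). Let $\mathcal C_h$ consist of their finite linear combinations with complex coefficients whose moduli sum to at most one. Define
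$$\mathcal C=\{\Phi:\operatorname{dist}(\Phi,\mathcal C_h)\to0\}.$$
Both sets are semigroups with traces bounded by $np$, and $\mathcal C$ is closed. A matrix whose powers have bounded traces has spectral radius at most one. Thus
$$\rho(\Phi)\le1\qquad\text{for all }\Phi\in\mathcal C.\tag{5.3}$$
A transition matrix is affine in each $\Delta(k)$. Between the required full updates, we may therefore give the entries of $\Delta(k)$ any values in $[0,1]$ and remain in $\mathcal C_h$.

A *program* of duration $T>0$ is a finite sum
$$W(t,k)=\sum_\nu W_\nu(t)\,\nu^k,\qquad 0\le t\le T,$$
that is real and nonnegative for all $t,k$. The numbers $\nu$ are distinct and of modulus one. The $W_\nu$ are piecewise continuous diagonal matrices independent of $h$, and we put $W_\nu=0$ for all other $\nu$. To run the program, set $L=\lceil T/\sigma\rceil$ and, for $0\le k<L$, use
$$\Delta(k)=I\ \text{ if }h\mid k,\qquad\Delta(k)=\theta\,W(\sigma k,k)\ \text{ otherwise}.$$
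For large $h$, the resulting transition matrix belongs to $\mathcal C_h$.

**Lemma 5.1.** *Fix a program and an initial state in the scaled coordinates, and let $y^0=\lim y(0)$. The solution of (5.2) is bounded for $k\le L$, uniformly in large $h$. Moreover,*
$$\frac{\sigma}{\sigma_\lambda}\big[z_\lambda(L)-z_\lambda(0)\big]\to\Gamma_\lambda(T),$$
*where $Z_\lambda=z_\lambda(0)+\tau_\lambda\Gamma_\lambda$ and*
$$\Gamma_\lambda(t)=-aHy^0\otimes\iota+\int_0^t\Big[(I\otimes N)Z_\lambda-\sum_\mu\big(W_{\lambda/\mu}H\otimes\iota c_\mu\big)Z_\mu\Big]\,dt'.\tag{5.4}$$

*Proof.* Choose a norm with $\|I\otimes A_s\|<\gamma<1$, and put
$$M_k=\max\{\|x_s(0)\|,\|z(0)\|,\dots,\|z(k)\|\}.$$
We have $\|u\|\le C(\|z\|+\|x_s\|)$ at full updates, and the same bound with an extra factor $\theta$ at other instants. Suppose $h\mid k_0$ and $\|x_s(k_0)\|\le M_{k_0}$. For large $h$ it follows that
$$\|x_s(k)\|\le C(\gamma^{k-k_0}+\theta)M_k,\qquad k_0<k\le k_0+h.\tag{5.5}$$
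At $k=k_0+h$ the right side is at most $M_k$. By induction, (5.5) holds throughout the run.

The increment of $(\sigma/\sigma_\lambda)z_\lambda$ at time $k$ equals
$$\sigma\Big[(I\otimes N)z_\lambda-\sum_\mu(\mu/\lambda)^k\big(W(\sigma k,k)H\otimes\iota\tilde c_\mu\big)z_\mu\Big],$$
apart from three corrections:

- The update at time zero contributes $-aHy^0\otimes\iota+o(1)$.
- There are at most $L/h$ later full updates. Up to time $k$, they contribute $O(\sigma L/(\theta h))M_k=o(1)M_k$.
- By (5.5), the remaining terms containing $x_s$ contribute $O(\sigma+\sigma L/h+\sigma L\theta)M_k=o(1)M_k$.

Since $\sigma_\lambda\le\sigma$, the discrete Gronwall inequality bounds $M_L$. On $(0,T]$, the functions $z(\lceil t/\sigma\rceil)$ are therefore within $o(1)$ of bounded functions with a common Lipschitz constant. Every subsequence has a uniformly convergent further subsequence.

For piecewise continuous $\varphi$ and $|\nu|=1$, the sum $\sigma\sum_{k<t/\sigma}\nu^k\varphi(\sigma k)$ tends to $\int_0^t\varphi$ if $\nu=1$, and to zero otherwise. Hence every limit satisfies (5.4). This linear equation has a unique solution, which proves convergence. ∎

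The next observation removes the remaining effect of Jordan chains.

**Lemma 5.2.** *Let $c$ be a row vector and let $d\in\mathbb C\setminus\{0\}$. If $\rho(e^{tN}e^{s(N-d\iota c)})\le1$ for all $s,t>0$, then all entries of $c$ after the first vanish.*

*Proof.* The trace is a bounded polynomial in $t$. Hence $\operatorname{tr}(N^je^{s(N-d\iota c)})=0$ for $j\ge1$. Differentiating at $s=0$ gives $cN^j\iota=0$. ∎

**Lemma 5.3.** *For every fast $\lambda$, we have $c_\lambda=(c_{\lambda,1},0,\dots,0)$. With $Y_\mu=(I\otimes c_\mu)Z_\mu$, each fast output satisfies*
$$\dot Y_\lambda=-\tau_\lambda c_{\lambda,1}\sum_\mu W_{\lambda/\mu}HY_\mu,\tag{5.6}$$
*after an initial jump $-a\tau_\lambda c_{\lambda,1}Hy^0$. If the slow modes and $x_s$ start at zero, the linear map from the fast outputs before the jump to those at time $T$ has spectral radius at most one.*

*Proof.* Append $J$ idle instants to a program, where
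$$J\to\infty,\qquad J<h,\qquad\sigma J\to0,\qquad\lambda^{L+J}\to1\quad(\lambda\in\Lambda).$$
This is possible because a rotation of a torus returns to any neighborhood of the identity with bounded gaps. By Lemma 5.1, the map $(z(0),x_s(0))\mapsto(Z(T),0)$ belongs to $\mathcal C$. The subspace of fast modes is invariant under it. By (5.3), the restriction to that subspace has spectral radius at most one.

Let $\lambda$ be fast. If $a>0$, then $|\tilde c_{\lambda,l}|\le\theta^{l+1}/\sigma_\lambda^l\to0$ for $l\ge2$. If $a=0$, use $W=E_1$ for a time $s$, followed by $W=0$ for a time $t$. The states supported on follower 1 and mode $\lambda$ form an invariant subspace, on which the map is
$$e^{\tau_\lambda tN}e^{\tau_\lambda s(N-d_1\iota c_\lambda)}.$$
Lemma 5.2 gives the first assertion.

Now $c_\lambda N=0$ for fast $\lambda$, so (5.6) follows from (5.4). The map on the fast outputs is a quotient of the restriction considered above. Its spectral radius is therefore at most one. ∎

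### 5.3. Construction of the reflections

**Lemma 5.4.** *Under the assumptions made at the start of Section 5, every product of $R_1,\dots,R_n$ has spectral radius at most one.*

*Proof.* We use the Fejér kernel
$$F_M(z)=\sum_{|j|<M}(1-|j|/M)z^j,$$
which is nonnegative on the unit circle. Write $\alpha=1-1/M$.

*Case I: some fast eigenvalue is non-real.* Choose a non-real fast $\lambda$ such that no $\lambda^j$ with $|j|\ge2$ is a fast eigenvalue. Such a choice exists: otherwise, taking powers repeatedly would give infinitely many distinct elements of $\Lambda$. Put $c=\tau_\lambda c_{\lambda,1}\ne0$.

For a follower $i$, a number $w>0$ and a continuous function $\chi$ of modulus one, use the program
$$W(t,k)=wF_M\big(\lambda^{2k}\chi(t)\big)E_i,\qquad0\le t\le1 .$$
In (5.6), the modes $\lambda$ and $\bar\lambda$ can excite only odd powers of $\lambda$. They therefore excite no other fast mode. Suppose $Y_\lambda=Y$, $Y_{\bar\lambda}=\bar Y$, and all other outputs are zero. This form persists, and
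$$\dot Y=-cwH_i(Y+\alpha\chi\bar Y).$$
Only the $i$th entry of $Y$ changes. The quantity $\zeta=(HY)_i$ satisfies
$$\dot\zeta=-cwd_i(\zeta+\alpha\chi\bar\zeta).$$

Every $\gamma$ with $\operatorname{Re}(\gamma/c)<0$ can be written as $\gamma=-cwd_i(1+\alpha e^{\mathbf i\phi})$ for suitable $w,M,\phi$. Choose
$$\chi(t)=-e^{\mathbf i\phi}e^{(\gamma-\bar\gamma)t}.$$
If $Y(0)$ is purely imaginary, substitution shows that $\zeta(t)=e^{\gamma t}\zeta(0)$. Hence
$$Y(1)=\big[I+(e^\gamma-1)P_i\big]Y(0).\tag{5.7}$$
If $c$ is non-real, one of $\gamma=\pm\mathbf i\pi$ is allowed. If $c$ is real, $\gamma=\mathbf i\pi-\epsilon c$ is allowed for every $\epsilon>0$. In both cases $e^\gamma$ can be made real and arbitrarily close to $-1$. Then $Y(1)$ is again purely imaginary.

Concatenate these programs for any finite sequence of followers. Start from $Y_\lambda=\mathbf ix$ and $Y_{\bar\lambda}=-\mathbf ix$, with $x\in\mathbb R^n$. Then $y^0=0$, so there is no initial jump. The output map preserves this subspace and acts on $x$ by the corresponding product of the matrices in (5.7). By Lemma 5.3, this product has spectral radius at most one. Letting $e^\gamma\to-1$ proves the assertion.

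*Case II: all fast eigenvalues are real.* By (5.1) there is exactly one, say $\mu\in\{\pm1\}$, and $\tau_\mu=1$. The number $c_0=c_{\mu,1}$ is real and nonzero. If $c_0<0$, the program $W=E_1$ of duration one has output map
$$e^{|c_0|H_1}(I+a|c_0|H).$$
Its determinant exceeds one, contrary to Lemma 5.3. Thus $c_0>0$.

Fix a non-real $\lambda\in\Lambda$. It is slow, so $\varepsilon_h=\sigma_\lambda/\sigma\to0$. For a follower $i$ and $\omega\in\mathbb R$, use
$$W(t,k)=F_M\big((\lambda/\mu)^ke^{-\mathbf i\omega t}\big)E_i,\qquad0\le t\le T .$$
Start with a vector $x$ in mode $\lambda$ and zero elsewhere. Then $Z_\lambda\equiv x$, and the other slow modes remain zero. Put $\zeta_0=(HY_\lambda)_i$, $\zeta=(HY_\mu)_i$ and $\beta=c_0d_i>0$. By (5.6),
$$\dot\zeta=-\beta(\zeta+\alpha e^{\mathbf i\omega t}\zeta_0),\qquad\text{so}\qquad\zeta(t)=-\frac{\alpha\beta\, e^{\mathbf i\omega t}}{\beta+\mathbf i\omega}\,\zeta_0+O(e^{-\beta t}\|x\|).$$
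In (5.4) for mode $\lambda$, the input to follower $i$ is $-(\zeta_0+\alpha e^{-\mathbf i\omega t}\zeta)$. Therefore $\Gamma_\lambda(T)=\mathcal G_Tx$, where, as $T\to\infty$,
$$\frac{\mathcal G_T}{T}\to I\otimes N-\Big(1-\frac{\alpha^2\beta}{\beta+\mathbf i\omega}\Big)H_i\otimes\iota c_\lambda.\tag{5.8}$$

We next isolate mode $\lambda$, keeping $T$ fixed. Choose $J\to\infty$ with $2J\le h$ and $\sigma J\to0$. For $j=J,\dots,2J-1$, append $j$ idle instants to the program. Combine the resulting transition matrices with coefficients $\lambda^{-L-j}/J$. This gives a matrix $\Phi_h\in\mathcal C_h$.

On mode $\lambda$, this operation multiplies $z_\lambda(L)$ by $I+O(\sigma_\lambda J)=I+o(\varepsilon_h)$. On any other mode $\lambda'\in\Lambda$ the result tends to zero, because the averages of $(\lambda'/\lambda)^j$ do and $\sigma J\to0$. The stable part also tends to zero. Splitting the state into mode $\lambda$ and the rest, Lemma 5.1 gives
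$$\Phi_h=\begin{pmatrix}I+\varepsilon_h\mathcal G_T+o(\varepsilon_h)&O(\varepsilon_h)\\ o(1)&o(1)\end{pmatrix}.$$

In the maximum of the two block norms, $\|\Phi_h\|\le1+O(\varepsilon_h)$. For fixed $t>0$, the first $\lceil t/\varepsilon_h\rceil$ powers are thus bounded. The second component of an orbit is $o(1)$ after one step. From then on, the first component is multiplied by $I+\varepsilon_h\mathcal G_T$, up to an error $o(\varepsilon_h)$ per step. Hence
$$\Phi_h^{\lceil t/\varepsilon_h\rceil}\to\operatorname{diag}(e^{t\mathcal G_T},0)\in\mathcal C .$$

Replace $t$ by $t/T$, let $T\to\infty$, and then let $M\to\infty$. Since $\mathcal C$ is closed, (5.8) gives
$$\operatorname{diag}\Big(\exp\big[t\big(I\otimes N-g(\omega)H_i\otimes\iota c_\lambda\big)\big],\,0\Big)\in\mathcal C,\qquad g(\omega)=\frac{\mathbf i\omega}{\beta+\mathbf i\omega}.\tag{5.9}$$
Multiply an element with $\omega=0$ by one with $\omega=1$, and restrict to states supported on follower $i$. Lemma 5.2 gives $c_\lambda=(c,0,\dots,0)$, with $c\ne0$.

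The elements (5.9) therefore act on the output $(I\otimes c_\lambda)x$ as
$$I+(e^\gamma-1)P_i,\qquad\gamma=-t\,g(\omega)\,c\,d_i .$$
By (5.3), all products of these matrices have spectral radius at most one. The argument of $g(\omega)$ takes every nonzero value in $(-\pi/2,\pi/2)$. So the available $\gamma$ are dense in the half-plane $\operatorname{Re}(\gamma/c)\le0$, which contains $\mathbf i\pi$ or $-\mathbf i\pi$. Letting $e^\gamma\to-1$ completes the proof. ∎

### 5.4. Exact conditions

**Theorem 5.5.** *Let $m=1$ and $\rho(A)\le1$. A common gain achieving bipartite tracking exists for every $h$ if and only if A2 holds and at least one of the following is true:*

1. *the digraph is reversible;*
2. *$A$ has no non-real eigenvalue of modulus one.*

*Otherwise there is $h_0$ such that, for every $h\ge h_0$, every common gain fails on some $h$-admissible schedule.*

*Proof.* *Sufficiency.* Under 1, apply the second part of Theorem 4.1. Under 2, condition A2 and (5.1) show that $\Lambda$ has at most one element. Stabilizability then implies A3, and the first part of Theorem 4.1 applies.

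*Necessity.* Condition A2 follows from Remark 2.5. If 2 fails, Lemma 5.4 and Theorem 2.3 give 1.

Finally, a gain that works for one gap works for all smaller gaps. This gives the last assertion. ∎

When the followers' digraph contains a cycle, Lemma 3.4 excludes $\rho(A)>1$. On those digraphs, the question is therefore settled for all single-input pairs.

**Theorem 5.6.** *A digraph satisfying C1 and C2 is reversible if and only if it has the following property: for every pair $(A,B)$ satisfying A1 and A2, and every $h$, some common gain achieves bipartite tracking with gap $h$.*

*Proof.* On a reversible digraph, apply Theorem 4.1. Conversely, let $A$ be a planar rotation through an irrational multiple of $\pi$, and let $B=(0,1)^T$. Every pair $(A^l,B)$ is controllable, so A1 and A2 hold. By Theorem 5.5, this pair has a common gain for every $h$ only if the digraph is reversible. ∎

*Example 5.7.* Let three followers form the directed ring $v_1\to v_2\to v_3\to v_1$, and let each also receive the leader's information. Give all edges absolute weight one, with any signs satisfying C1. Then $R_i$ replaces $x_i$ by $x_{i-1}-x_i$, with indices modulo 3. The product $R_1R_2R_3$ has characteristic polynomial $t^3+3t^2+2t+1$, which has a root in $(-3,-2)$.

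Take the oscillators from the proof of Theorem 5.6. For large $h$ no common gain works, although every follower hears the leader directly. Tracking becomes possible for every $h$ after any one of three changes: deleting a ring edge, adding the reverse ring edges with the same weights, or allowing the gains $\psi_iK$ of Theorem 3.5.

## 6. Conclusion

For the static asynchronous protocol (2.1), conditions A1 and A2 suffice for follower-dependent gains to exist for all update gaps. They are also necessary when the followers' digraph has a directed cycle. A common gain serves the same class of agents exactly on reversible digraphs. For single-input agents satisfying A1 and A2, the only further obstruction is an undamped oscillation on a non-reversible digraph.

Two limitations remain. For multi-input agents on non-reversible digraphs, we have shown that A1 and A3 suffice for a common gain, but we have not decided whether A3 is necessary. Also, the results concern existence. The constructed gains use knowledge of the digraph and may be very small, and the proof of Theorem 5.5 gives no explicit value of $h_0$.
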